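# CONTEXTUAL MATCHMAKING BY PROBING NEIGHBOURS. A SHORT PROOF OF OPTIMAL REGRET UNDER LST

Claude

*Autonomous unpublished manuscript*

## Abstract

El Ferchichi, Lerasle and Perchet (2026) showed that regret $\tilde O(\sqrt{dK}+dN)$ is attainable in online matchmaking under contextual linear stochastic transitivity **(LST)**. Here $d$ is the dimension, $K$ the total number of matches and $N$ the largest number of matches in a round. We give a short, self-contained proof by means of a simpler algorithm. It sorts the players by estimated strength and compares neighbours with a probability that decreases with their estimated gap. The analysis consists of a crossing count, the AM–GM inequality and one telescoping sum. It needs no stages, confidence sets or initial exploration, and it improves the logarithmic factors. We also give a short proof of the $\Omega(\sqrt{dK})$ lower bound.

## 1 INTRODUCTION

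**Background and Motivation:** A matchmaking platform must split its current players into pairs of similar strength, while learning those strengths from the games it schedules. El Ferchichi, Lerasle and Perchet (2026), cited below as [ELP], studied this problem when strength is an unknown linear function of observed features. They determined the optimal regret up to logarithmic factors.

Their proof adapts the staged construction of Auer (2002). Their algorithm, Sup-Matchmaking, maintains logarithmically many datasets, each with its own maximum likelihood estimator. It filters all pairs through these stages and assembles partial matchings. The analysis requires conditional independence within each stage, a dimension-free confidence interval for the estimator, and a bound on the size of each stage.

We replace this construction with one observation. In any ordering of the players, the excess cost of pairing them consecutively is controlled by the inversions between *neighbours*. It therefore suffices to test neighbours. If the tests are randomized suitably, the regret is bounded by a squared prediction error, which a single online estimator controls in expectation.

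**Organization of the paper:** Section 2 gives the model and the results, and Section 3 credits the ideas we use. Section 4 presents the algorithm and its guarantees. Appendix A contains the whole proof of the regret bound. Appendices B and C treat two complements: the removal of a normalization, and the lower bound.

## 2 PROBLEM SETTING AND NOTATIONS

**Notations:** We write $\|x\|_A^2=x^\top Ax$, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Logarithms are natural.

**Model:** In round $t=1,\dots,T$, there are $2k_t\ge2$ players with observed features $x_{t,i}\in\mathbb R^d$. The numbers $k_t$ are deterministic, while the features may depend on earlier rounds. Player $i$ has strength $\mu_{t,i}=\langle\theta^*,x_{t,i}\rangle$, where $\theta^*$ is unknown.

The learner chooses a perfect matching $M_t$ and sees who wins each match. Given the past and $M_t$, the outcomes are independent, and $i$ beats $j$ with probability $F(\mu_{t,i}-\mu_{t,j})$. The known function $F:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $F(-x)=1-F(x)$.

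**Problem Statement and Objective:** A matching costs $C_t(M)=\sum_{\{i,j\}\in M}|\mu_{t,i}-\mu_{t,j}|$. The regret is

$$R_T=\sum_{t=1}^T\rho_t,\qquad \rho_t=C_t(M_t)-\min_M C_t(M).$$

Put $K_t=k_1+\dots+k_t$, $K=K_T$ and $N=\max_t k_t$. We write $\mathbb E_t$ for expectation given the earlier rounds and the features of round $t$.

**Main Results:** The main theorem of [ELP] (Theorem 5.1) provides an algorithm with

$$\mathbb E[R_T]=O\Big(\frac L{\kappa^2}\Big[\sqrt{dK}\,(\log NT)^{3/2}+dN(\log NT)^{5/2}\Big]\Big),\tag{1}$$

where $\kappa\le L$ is a known lower bound on the slope of $F$. We prove the following.

- Under the normalization used in their proof, Algorithm 1 has regret $O\big(\kappa^{-1}[\sqrt{dK\log 2K}+dN\log 2K]\big)$, which implies (1) (Theorem 4.2).
- With another estimator, the same matching rule attains (1) without that normalization (Theorem 4.5).
- For $d>3$, $N>4d$ and $T\ge N$, every algorithm has worst-case regret $\Omega(\sqrt{dK})$ (Theorem 4.6).

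The statement we reprove is that (1) is attainable. Changing the algorithm, and making it randomized, is part of the simplification. We make no claim about the regret of Sup-Matchmaking itself.

## 3 RELATED WORKS

**Matchmaking and Ranking:** The only earlier proof of (1) that we know is that of [ELP]. It uses a confidence interval of the kind established by Li et al. (2017), for which it refers to Saha (2021). Our Lemma 4.1 extends two facts in [ELP] to incorrect orderings: consecutive pairing is optimal (their Lemma 4.1), and imposing a pair has a price proportional to its gap (their Theorem C.3). Counting crossings modulo two is a standard way to study matchings; see Petrache and Züst (2016). Exploration among neighbours appears in BubbleRank (Li et al., 2019).

**Inverse Gap Weighting:** Exploring with probability inverse to an estimated gap is due to Abe and Long (1999). Foster and Rakhlin (2020) turned it into a general reduction to online regression, and our use of AM–GM follows theirs. Our probabilities have the form used in selective sampling by Cesa-Bianchi et al. (2006). Related reductions exist for dueling bandits (Saha and Krishnamurthy, 2022) and combinatorial semi-bandits (Qin and Zhang, 2026). The regression bound in the latter is multiplied by the batch size, a loss that we must keep out of the leading term of (1).

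**Online Estimation:** Our estimator is an implicit variant of the online Newton step (Hazan et al., 2007), close to ECOLog (Faury et al., 2022). We run it with the expected design matrix of each round. Counting determinant doublings comes from Abbasi-Yadkori et al. (2011), and Chan et al. (2021) charge doubling rounds separately in parallel bandits.

## 4 NEIGHBOUR PROBING

### 4.1 Link between Ranking and Matching

List $2k$ players in any order, with strengths $\mu_1,\dots,\mu_{2k}$, and set $\Delta_i=\mu_{i+1}-\mu_i$. Let $I\subset\{1,\dots,2k-1\}$ contain no two consecutive integers. The matching $M(I)$ consists of the pairs $\{i,i+1\}$ for $i\in I$, called *probes*, together with the remaining players paired consecutively in list order.

**Lemma 4.1.** *For every ordering and every such $I$,*

$$C(M(I))-\min_M C(M)\le 2\sum_{i\in I}|\Delta_i|+2\sum_{i=1}^{2k-1}\Delta_i^-.$$

The first sum is the price of probing. The second is the price of inverted neighbours.

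### 4.2 The Algorithm

Define

$$D_t=d\log\Big(1+\frac{2K_t}d\Big),\qquad \alpha_t=\frac1\kappa\sqrt{\frac{D_t}{K_t}},\qquad f(x)=\frac12+\int_0^x\max(F'(s),\kappa)\,ds.$$

We omit the index $t$ from quantities used within a single round.

---

**Algorithm 1** NEIGHBOUR PROBING

Start with $\hat\theta_1=0$ and $\Sigma_1=I_d$. In round $t$:

1. **Sort.** Number the players by increasing $\langle\hat\theta_t,x_i\rangle$. For $1\le i<2k_t$, set $z_i=x_{i+1}-x_i$ and $g_i=\langle\hat\theta_t,z_i\rangle\ge0$.

2. **Probe.** Set
$$p_i=\frac{\alpha_t}{4(\alpha_t+g_i)}\le\frac14,\qquad p_0=p_{2k_t}=0.$$
Independently, each player $i$ points to $i+1$ with probability $\sqrt{p_i}$, to $i-1$ with probability $\sqrt{p_{i-1}}$, and otherwise to nobody. Let $I$ be the set of $i$ such that $i$ and $i+1$ point to each other. Play $M_t=M(I)$. Set $Y_i=1$ if $i\in I$ and $i+1$ beats $i$, and $Y_i=0$ otherwise.

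3. **Update.** Set $H_t=\sum_i p_iz_iz_i^\top$ and $\Sigma_{t+1}=\Sigma_t+H_t$. Let $\hat\theta_{t+1}$ be the solution $\theta$ of
$$\kappa\,\Sigma_t(\theta-\hat\theta_t)=\sum_i\big(Y_i-p_if(\langle\theta,z_i\rangle)\big)z_i.\tag{2}$$

---

Since $f$ is increasing, (2) is the first-order condition of a strongly convex minimization, so it has exactly one solution. The pointing rule produces disjoint probes with two properties:

**(P)** Each $i$ belongs to $I$ with probability $p_i$. The events $\{i\in I\}$, for $i$ of a fixed parity, are independent, since they involve disjoint pairs of players.

**Main Idea:** Suppose the estimated strengths are $(0,1,2,3)$ and the true ones are $(0,1,0,1)$. Consecutive pairing has regret $2$, yet both of its games are predicted perfectly. Probing the middle pair exposes the mistake. The choice of $p_i$ keeps the predicted cost $p_ig_i$ of each such test below $\alpha_t/4$.

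### 4.3 Theoretical Analysis

**Technical Assumptions**

**(H1)** *All features satisfy $\|x_{t,i}\|\le1$, and $F'\ge\kappa>0$ on $[-b,b]$ for some $b>0$ with $b\ge\|\theta^*\|$.*

**(H2)** *All gaps satisfy $|\mu_{t,i}-\mu_{t,j}|\le b$.*

The learner need not know $b$. Since $\kappa b\le F(b)-F(0)\le\frac12$, (H1) gives

$$\|\theta^*\|\le b\le\frac1{2\kappa}.\tag{3}$$

Assumptions 4.2 and 4.3 of [ELP] imply (H1), with the same $\kappa$ and $b=1+\|\theta^*\|$. Their proof also takes differences of features to have norm at most one: this is a hypothesis of their Lemma C.4, which their Lemma E.4 invokes. That normalization implies (H2), and so does $\|\theta^*\|\le1$.

**Theorem 4.2.** *Let $D=d\log(1+2K/d)$. Under (H1) and (H2), Algorithm 1 satisfies*

$$\mathbb E[R_T]\le\frac{22\sqrt{DK}+ND}{\kappa}.$$

This implies (1), because $K\le NT$ and $\kappa\le L$.

**Ideas of Proof:** Let $u_t=\hat\theta_t-\theta^*$ and $r_t=\det\Sigma_{t+1}/\det\Sigma_t\ge1$. The first lemma bounds regret by squared prediction error, and the second sums these errors.

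**Lemma 4.3.** *In every round,* $\displaystyle\ \mathbb E_t[\rho_t]\le5k_t\alpha_t+\frac5{2\alpha_t}\|u_t\|_{H_t}^2.$

**Lemma 4.4.** *Under (H1) and (H2),*

$$\sum_{t=1}^T\log r_t\le D\qquad\text{and}\qquad\mathbb E\sum_{t=1}^T\frac{\|u_t\|_{H_t}^2}{r_t}\le\frac{9D}{4\kappa^2}.$$

Together they handle the rounds with $r_t\le2$. There are only $O(D)$ other rounds.

**Discussion:** Algorithm 1 does not need to know $T$, $N$ or $K$. We use neither the spanning condition on the features nor the Lipschitz continuity of $F'$ assumed in [ELP].

The normalization behind (H2) is not among the numbered assumptions of [ELP]. The next result covers those assumptions exactly as stated. Its estimator enumerates a net and, unlike Algorithm 1, takes time exponential in $d$.

**Theorem 4.5.** *Assume only (H1), and let $D'=1+d\log(1+2L\sqrt{NT}/\kappa)$. Given $N$ and $T$, neighbour probing with exponential weights satisfies*

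$$\mathbb E[R_T]\le\frac{65\sqrt{D'K}+90ND'}{\kappa}.$$

This also implies (1), since $D'\le1+(L/\kappa)\,d\log(1+2\sqrt{NT})$.

**Lower Bound:** The following result covers the logistic function and the linear comparison function used in the lower bound of [ELP].

**Theorem 4.6.** *Let $F$ be $1$-Lipschitz, $d>3$, $N>4d$ and $T\ge N$. For every algorithm there is an instance with $k_t=N$, $\|x_{t,i}\|\le1$ and $\|\theta^*\|\le1$ on which*

$$\mathbb E[R_T]\ge\frac{\sqrt{(d-1)K}}{600}.$$

Theorem 5.3 of [ELP] is printed without a condition on $T$, but its proof assumes $T>4Nd$ (their Lemma F.2). Theorem 4.6 includes that range. There $dN\le\sqrt{dK}$, so for logistic $F$ the upper and lower bounds agree up to a logarithmic factor.

## 5 CONCLUSION

Optimal matchmaking regret can be obtained by testing only neighbours in the current ranking. Randomizing these tests turns regret into squared prediction error, so a second-moment calculation replaces the staged confidence analysis.

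## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

N. Cesa-Bianchi, C. Gentile and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7, 2006.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

J. Chan, A. Pacchiano, N. Tripuraneni, Y. S. Song, P. Bartlett and M. I. Jordan. Parallelizing contextual bandits. arXiv:2105.10590, 2021.

[ELP] H. El Ferchichi, M. Lerasle and V. Perchet. Contextual ranking and matching. Optimal regret under LST. *AISTATS*, PMLR 300:4609–4617, 2026.

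L. Faury, M. Abeille, K.-S. Jun and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

C. Li, B. Kveton, T. Lattimore, I. Markov, M. de Rijke, C. Szepesvári and M. Zoghi. BubbleRank: Safe online learning to re-rank via implicit click feedback. *UAI*, 2019.

L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. *ICML*, 2017.

M. Petrache and R. Züst. Matchings in metric spaces, the dual problem and calibrations modulo 2. *New York J. Math.*, 22, 2016.

H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

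L. Rédei. Ein kombinatorischer Satz. *Acta Litt. Sci. Szeged*, 7, 1934.

A. Saha. Optimal algorithms for stochastic contextual preference bandits. *NeurIPS*, 2021.

A. Saha and A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. *ALT*, 2022.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

# Supplementary Materials

## A Proof of Theorem 4.2

**Proof of Lemma 4.1.** Fix a level $y$ different from all the strengths. Let $n_M(y)$ count the pairs of $M$ that *straddle* $y$, meaning that one strength lies on each side of it. Then $C(M)=\int n_M(y)\,dy$. For every perfect matching $M$, the number $n_M(y)$ has the parity of $\#\{i:\mu_i<y\}$.

Let $a(y)$ count the probes that straddle $y$, and let $h(y)=\#\{i:\mu_{i+1}<y<\mu_i\}$. Upward and downward crossings alternate, so the sequence $\mu_1,\dots,\mu_{2k}$ crosses $y$ at most $2h(y)+1$ times.

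The non-probe pairs of $M(I)$ span disjoint intervals of indices, and each one that straddles $y$ forces a crossing in its interval. Hence, for an optimal matching $M^*$,

$$n_{M(I)}(y)-n_{M^*}(y)\le a(y)+2h(y)+1.$$

The left side is even, so it is at most $2a(y)+2h(y)$. Integrate, using $\int a=\sum_{i\in I}|\Delta_i|$ and $\int h=\sum_i\Delta_i^-$. $\square$

**Proof of Lemma 4.3.** Write $\alpha=\alpha_t$. For $\varepsilon\ge0$, AM–GM gives

$$\varepsilon-g_i\le\alpha+\frac{\varepsilon^2}{4(\alpha+g_i)}=\alpha+\frac{p_i\varepsilon^2}\alpha,\qquad p_i(g_i+\varepsilon)\le p_i\Big(g_i+\alpha+\frac{\varepsilon^2}{4\alpha}\Big)=\frac14\Big(\alpha+\frac{p_i\varepsilon^2}\alpha\Big).$$

Therefore

$$\phi_i(\varepsilon):=p_i(g_i+\varepsilon)+(\varepsilon-g_i)^+\le\frac54\Big(\alpha+\frac{p_i\varepsilon^2}\alpha\Big).\tag{4}$$

Take $\varepsilon_i=|g_i-\Delta_i|=|\langle u_t,z_i\rangle|$. Then $|\Delta_i|\le g_i+\varepsilon_i$ and $\Delta_i^-\le(\varepsilon_i-g_i)^+$. By Lemma 4.1, (P) and (4),

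$$\mathbb E_t[\rho_t]\le2\sum_i\big(p_i|\Delta_i|+\Delta_i^-\big)\le2\sum_i\phi_i(\varepsilon_i)\le5k_t\alpha+\frac5{2\alpha}\|u_t\|_{H_t}^2.\qquad\square$$

**Proof of Lemma 4.4.** Since $p_i\le\frac14$ and $\|z_i\|\le2$, we have $\operatorname{tr}\Sigma_{T+1}\le d+2K$. Applying AM–GM to the eigenvalues gives $\sum_t\log r_t=\log\det\Sigma_{T+1}\le D$.

For the second claim, fix $t$. The matrices $H_t$ and $\Sigma_{t+1}$ are determined before the probes are drawn. Put

$$\xi=\sum_i\big(Y_i-p_if(\Delta_i)\big)z_i.$$

By (H1) and (H2), $f(\Delta_i)=F(\Delta_i)$, so $\mathbb E_t\xi=0$. By (P), the $Y_i$ with indices of the same parity are conditionally uncorrelated, and each has variance at most $p_i$. Splitting $\xi$ into its odd and even terms gives

$$\mathbb E_t\|\xi\|^2_{\Sigma_{t+1}^{-1}}\le2\sum_ip_i\|z_i\|^2_{\Sigma_{t+1}^{-1}}=2\operatorname{tr}(\Sigma_{t+1}^{-1}H_t).$$

Take the inner product of (2) with $u_{t+1}$. Since $f$ has slope at least $\kappa$ everywhere,

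$$\kappa\langle\Sigma_t(u_{t+1}-u_t),u_{t+1}\rangle\le\langle\xi,u_{t+1}\rangle-\kappa\|u_{t+1}\|_{H_t}^2.$$

Equivalently, $\|u_{t+1}\|^2_{\Sigma_{t+1}}\le\langle\Sigma_tu_t+\xi/\kappa,\,u_{t+1}\rangle$. Cauchy–Schwarz then gives $\|u_{t+1}\|_{\Sigma_{t+1}}\le\|\Sigma_tu_t+\xi/\kappa\|_{\Sigma_{t+1}^{-1}}$. Squaring and taking expectations,

$$\mathbb E_t\|u_{t+1}\|^2_{\Sigma_{t+1}}\le\|\Sigma_tu_t\|^2_{\Sigma_{t+1}^{-1}}+\frac2{\kappa^2}\operatorname{tr}(\Sigma_{t+1}^{-1}H_t).\tag{5}$$

Let $\lambda_j\ge0$ be the eigenvalues of $\Sigma_t^{-1/2}H_t\Sigma_t^{-1/2}$. Let $w_j$ be the coordinates of $\Sigma_t^{1/2}u_t$ in a corresponding orthonormal eigenbasis. Then $r_t=\prod_j(1+\lambda_j)$, and so

$$\|\Sigma_tu_t\|^2_{\Sigma_{t+1}^{-1}}=\sum_jw_j^2-\sum_j\frac{\lambda_jw_j^2}{1+\lambda_j}\le\|u_t\|^2_{\Sigma_t}-\frac{\|u_t\|^2_{H_t}}{r_t},$$

$$\operatorname{tr}(\Sigma_{t+1}^{-1}H_t)=\sum_j\frac{\lambda_j}{1+\lambda_j}\le\log r_t.$$

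Substitute these into (5), take expectations and telescope:

$$\mathbb E\sum_t\frac{\|u_t\|^2_{H_t}}{r_t}\le\|\theta^*\|^2+\frac{2D}{\kappa^2}\le\frac{9D}{4\kappa^2}.$$

The last step uses (3) and $D\ge\log3>1$. $\square$

**Proof of Theorem 4.2.** By Lemma 4.4, at most $D/\log2$ rounds have $r_t>2$. Each costs at most $Nb\le N/(2\kappa)$, so together they contribute at most $ND/\kappa$.

The sequence $\alpha_t$ is nonincreasing, because $\log(1+x)/x$ decreases. Also $k_t/\sqrt{K_t}\le2(\sqrt{K_t}-\sqrt{K_{t-1}})$, with $K_0=0$, so $\sum_tk_t\alpha_t\le2\sqrt{DK}/\kappa$. The event $\{r_t\le2\}$ is determined before the probes of round $t$. Lemmas 4.3 and 4.4 therefore give

$$\mathbb E\sum_{t:\,r_t\le2}\rho_t\le5\sum_tk_t\alpha_t+\frac5{\alpha_T}\,\mathbb E\sum_t\frac{\|u_t\|^2_{H_t}}{r_t}\le\Big(10+\frac{45}4\Big)\frac{\sqrt{DK}}\kappa.\qquad\square$$

## B Proof of Theorem 4.5

We keep Step 2 of Algorithm 1, now with $\alpha_t=\sqrt{D'/K_t}$, and estimate by exponential weights. The potential argument is standard (Cesa-Bianchi and Lugosi, 2006; Zhang, 2006).

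**The estimator.** Let $\Theta$ be an $\eta$-net of the ball of radius $1/(2\kappa)$, with $\eta=1/(2L\sqrt{NT})$. Comparing volumes, we may take $|\Theta|\le(1+1/(\kappa\eta))^d$, so that $1+\log|\Theta|\le D'$. Set

$$\ell_t(\theta)=\sum_{i\in I}\big(F(\langle\theta,z_i\rangle)-Y_i\big)^2,\qquad \pi_t(\theta)\propto\exp\Big(-\sum_{s<t}\ell_s(\theta)\Big)\quad(\theta\in\Theta).$$

The function $G(a,a')=\mathbb E_{\theta\sim\pi_t}F(\langle\theta,x_{a'}-x_a\rangle)-\frac12$ is antisymmetric in the players $a,a'$. Order the players so that $g_i:=G(i,i+1)\ge0$ for all $i$. To do so, insert them one at a time, placing $a$ just before the first listed $a'$ with $G(a,a')\ge0$, or last if there is none. This is the usual construction of a Hamiltonian path in a tournament (Rédei, 1934). As before, $z_i=x_{i+1}-x_i$.

**One round.** Put

$$\delta_i=F(\Delta_i)-\tfrac12,\qquad\varepsilon_i(\theta)=|F(\langle\theta,z_i\rangle)-F(\Delta_i)|\le1,$$

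$$S_t(\theta)=\sum_ip_i\varepsilon_i(\theta)^2,\qquad Q_t=\mathbb E_{\theta\sim\pi_t}\min(1,S_t(\theta)).$$

By (H1), $|\Delta_i|\le2b$. Hence $\delta_i$ has the sign of $\Delta_i$, and $|\delta_i|\ge F(|\Delta_i|/2)-\frac12\ge\kappa|\Delta_i|/2$. Moreover $|\delta_i-g_i|\le\mathbb E_{\pi_t}\varepsilon_i(\theta)$, and $\phi_i$ is convex and nondecreasing. Lemma 4.1 and Jensen's inequality give

$$\mathbb E_t[\rho_t]\le\frac4\kappa\sum_i\big(p_i|\delta_i|+\delta_i^-\big)\le\frac4\kappa\,\mathbb E_{\pi_t}\sum_i\phi_i(\varepsilon_i(\theta))\le\frac5\kappa\Big[2k_t\alpha_t+\Big(\frac1{\alpha_t}+2N\Big)Q_t\Big].\tag{6}$$

In the last step, use (4) when $S_t(\theta)\le1$, and $\phi_i(\varepsilon_i)\le\phi_i(1)\le\frac54(\alpha_t+1)$ otherwise.

**Summing the errors.** Fix $\theta$. Given $I$, the difference $\ell_t(\theta^*)-\ell_t(\theta)$ is a sum over $i\in I$ of independent terms $-\varepsilon_i^2\pm2\varepsilon_i(Y_i-F(\Delta_i))$. Hoeffding's lemma states that $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/8}$ for $Y\in[0,1]$. Apply it, and then apply (P) to a parity class $J$ carrying at least half of $S_t(\theta)$:

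$$\mathbb E_te^{\ell_t(\theta^*)-\ell_t(\theta)}\le\mathbb E_te^{-\frac12\sum_{i\in I}\varepsilon_i^2}\le\prod_{i\in J}\Big(1-\frac{p_i\varepsilon_i^2}4\Big)\le e^{-S_t(\theta)/8}\le1-\frac{\min(1,S_t(\theta))}9.$$

Here we used $e^{-x/2}\le1-x/4$ and $e^{-x/8}\le1-x/9$ on $[0,1]$.

Let $Z_t=\sum_{\theta\in\Theta}\exp\big(\sum_{s<t}[\ell_s(\theta^*)-\ell_s(\theta)]\big)$. Averaging the last display over $\pi_t$ and using $\log x\le x-1$ gives $\mathbb E_t\log(Z_{t+1}/Z_t)\le-Q_t/9$.

By (3), some $\theta^\circ\in\Theta$ lies within $\eta$ of $\theta^*$, so $\varepsilon_i(\theta^\circ)^2\le1/(NT)$. Keeping only this term in $Z_{T+1}$ gives $\mathbb E\log Z_{T+1}\ge-\mathbb E\sum_tS_t(\theta^\circ)\ge-1$. Since $Z_1=|\Theta|$, we obtain $\mathbb E\sum_tQ_t\le9D'$.

Finally, sum (6), using $\sum_tk_t\alpha_t\le2\sqrt{D'K}$ and $1/\alpha_t\le\sqrt{K/D'}$. $\square$

## C Proof of the Lower Bound

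We use the method of Assouad (1983). As in [ELP], one known coordinate places groups of players at different levels.

**The instances.** Let $m=d-1\ge3$ and $\gamma=\sqrt{m/K}/50$. Since $T\ge N$, we have $\gamma\le\sqrt m/(50N)$. Number the players $n=0,\dots,2N-1$, and write $n=q_nm+j_n$ with $0\le j_n<m$. For an orthonormal basis $e_0,\dots,e_m$ and $\sigma\in\{\pm1\}^m$, use in every round

$$x_n=\tfrac12e_{j_n}+2\gamma q_ne_m,\qquad\theta_\sigma=\tfrac12e_m+2\gamma\sum_{j<m}\sigma_je_j.$$

These vectors have norm at most one, and the strengths are $\mu_n^\sigma=\gamma(q_n+\sigma_{j_n})$. They lie in an interval of length

$$W=\gamma\Big(\frac{2N}m+2\Big)\le\min\Big(\frac14,\ \frac{19}{24}N\gamma\Big),$$

where we used $m\ge3$ and $N>4d\ge16$. Pairing the players in sorted order shows that the optimal cost is at most $W$. All winning probabilities lie in $[\frac14,\frac34]$.

**One sign is hard to detect.** Let $\sigma'$ be $\sigma$ with coordinate $j$ flipped. At most $\lceil2N/m\rceil\le3N/m$ players have $j_n=j$. Thus at most $3K/m$ of the matches played have different laws under $\sigma$ and $\sigma'$, and their winning probabilities differ by at most $2\gamma$.

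For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. By the chain rule, the laws of the full history satisfy

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le\frac{3K}m\cdot\frac{16}3\cdot4\gamma^2=\frac{64}{2500}.$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/8$.

**Every player pays.** Fix a player $n$ and flip the coordinate $j=j_n$. For every opponent $n'\ne n$,

$$|\mu_n^\sigma-\mu_{n'}^\sigma|+|\mu_n^{\sigma'}-\mu_{n'}^{\sigma'}|\ge2\gamma.$$

Indeed, if $j_{n'}=j$ then $q_{n'}\ne q_n$, and both terms are at least $\gamma$. Otherwise the two signed gaps differ by $2\gamma$.

In any round, the laws of the opponent of $n$ under $\sigma$ and $\sigma'$ share mass at least $7/8$. The two expected gaps therefore sum to at least $\frac78\cdot2\gamma$. Averaged over uniform $\sigma$, each player's expected gap is at least $\frac78\gamma$.

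The cost of a round is half the sum of these gaps over the $2N$ players. The average regret is thus at least

$$T\Big(\frac78-\frac{19}{24}\Big)N\gamma=\frac{K\gamma}{12}=\frac{\sqrt{(d-1)K}}{600},$$

and some $\sigma$ attains at least this average. $\square$
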